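# ON THE CRITICAL GROWTH OF TIME VARYING OBSERVATIONS IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Let $\theta$ be an unknown point of a real separable Hilbert space $H$. At time $n$ we choose a point $X_n$ and observe

$$Y_n=M_n(X_n)+\xi_n, \tag{1.1}$$

where the unknown regression function $M_n$ changes with $n$. We assume that

$$(x-\theta,M_n(x))\ge\|x-\theta\|^2\quad\text{if }\|x-\theta\|>\varepsilon_n, \tag{1.2}$$

$$\|M_n(x)\|\le A_n(1+\|x-\theta\|)\quad\text{for all }x, \tag{1.3}$$

$$\mathrm E[\xi_n\mid\mathcal F_n]=0,\qquad \mathrm E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma_n^2. \tag{1.4}$$

Here $\mathcal F_n$ represents the past. The three sequences are known, with $0\le\varepsilon_n\le1$, $\varepsilon_n\to0$, $10\le A_1\le A_2\le\cdots$ and $\sigma_n\ge1$.

The point $\theta$ does not move, and $M_n$ need not vanish anywhere. This is the second problem of Watanabe [18], with the lower bound on the inner product taken in quadratic form. His Theorem 4.3 implies that the Robbins–Monro procedure [16], $X_{n+1}=X_n-a_nY_n$, converges to $\theta$ almost surely if $\sum a_n=\infty$ and $\sum a_n^2(A_n^2+\sigma_n^2)<\infty$. Such gains exist exactly when

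$$\sum_{n=1}^\infty(A_n^2+\sigma_n^2)^{-1}=\infty. \tag{1.5}$$

Thus $A_n$ may grow about as fast as $\sqrt n$. Other gains cannot allow faster growth, even in the plane. In complex notation, take $M_n(x)=(1+i\sqrt{A_n^2-1})(x-\theta)$ and $\xi_n=0$. Each step then multiplies $\|X_n-\theta\|^2$ by at least $1-A_n^{-2}$.

We ask how fast $A_n$ may grow when every sequential procedure is admitted. Call $\theta$ *estimable* over a class of systems if one procedure gives estimates converging to $\theta$ almost surely for every system in the class. Our main results concern $H=R^d$, $2\le d<\infty$. In (a) and (b) we suppose that

$$\sigma_n^2(\log n)^3/n\to0. \tag{1.6}$$

(a) For nonrandom $M_n$ the critical growth is exponential. In the plane it is $2^n$: the point $\theta$ is estimable if $\liminf A_n^{1/n}<2$, and is not estimable if $\liminf A_n^{1/n}>2$. The errors have no effect on this constant (Theorem 3.2).

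(b) If $M_n$ may depend on the past and the errors are sub-Gaussian, then $\theta$ is estimable if and only if

$$\liminf_{n\to\infty}\frac{\log A_n}{\sigma_1^{-1}+\cdots+\sigma_n^{-1}}=0 \tag{1.7}$$

(Theorem 4.3). The first power of $\sigma_k^{-1}$ appears here, in place of the usual $\sigma_k^{-2}$.

(c) Let $A_n=A$, $\sigma_n=\sigma$, $\varepsilon_n=0$ and $\theta\in[-1,1]^d$. For the class in (b), the minimax error after $N$ observations has order

$$\min\Big\{1,\ \frac{\sigma}{\sqrt N}+\frac{\sigma\log A}{N}\Big\},$$

up to a factor $(\log N)^{3/2}$ in the term $\sigma/\sqrt N$ (Theorem 4.4). For nonrandom $M_n$ the term $\sigma\log A/N$ is absent as long as $\log A\le cN/\log N$ (Theorem 3.3). So dependence on the past changes the minimax rate even when the error variance is constant.

Convergence theorems later than [18] admit random regression functions, moving truncations and unbounded variances (Sharia [17], Karandikar and Vidyasagar [8]). They give sufficient conditions for particular recursions. Without errors, the centroid method of Levin [9] and Newman [14] needs a number of cuts of order $\log A$, and this order is optimal [13]. Its stochastic versions ([1], [11]) make each cut reliable by averaging. In our problem that approach costs about $\sigma^2\log A$ observations for a fixed accuracy. We replace this product by $\sigma^2+\log A$ in case (a) and by $\sigma^2+\sigma\log A$ in case (b), apart from logarithms of the sample size in the first term. To our knowledge neither these bounds nor the lower bound $\sigma\log A$ has been obtained before.

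Our procedures keep the estimate separate from the design point. We do not study their computational cost or the dependence of constants on $d$. Three questions remain open: the exact base in (a) for $d\ge3$, the logarithmic gap between (1.6) and the necessary condition $\sum\sigma_n^{-2}=\infty$, and the sufficiency of (1.7) under finite variance alone.

Section 2 contains the lemmas and a testing scheme common to both cases. Nonrandom regression functions are treated in Section 3, and those depending on the past in Section 4. For comparison, Section 5 shows that no growth condition is needed on the line, and that (1.5) cannot be weakened in infinite dimension.

## § 2. Preliminaries.

A *procedure* uses independent uniform random numbers $U_0,U_1,\dots$. The point $X_n$ is a measurable function of the $Y_k$ and $U_k$ with $k<n$, and the estimate $\hat\theta_n$ is one of those with $k\le n$. A *system* consists of $\theta$ and a rule generating $M_n$ and $\xi_n$ subject to (1.2)–(1.4). The increasing $\sigma$-fields $\mathcal F_n$ make $X_n$, $M_n$ and all $Y_k,U_k$ with $k<n$ measurable. The sequence $(U_k)_{k\ge n}$ is independent of $(\mathcal F_n,\xi_n)$.

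In statements about rates we take $A_n=A$, $\sigma_n=\sigma$, $\varepsilon_n=0$ and $\theta\in[-1,1]^d$. The *minimax error* $\mathcal E_N$ of a class is the infimum of those $\eta$ for which some procedure has $\mathrm P[\|\hat\theta_N-\theta\|\ge\eta]\le1/10$ throughout the class.

The letters $C,c$ denote positive constants depending only on $d$, and $e_1,e_2,\dots$ are coordinate vectors. In upper bounds $N$ is assumed to exceed a constant depending only on $d$.

LEMMA 1 (Grünbaum [3]). *A half-space whose boundary passes through the centroid of a convex body in $R^m$ contains at most the fraction $\gamma_m=1-(m/(m+1))^m$ of its volume.*

Put $b(u)=\max\{-1,\min(1,u)\}$ and $\phi(u)=\int_0^u(1-b(v))\,dv$. The function $\phi$ is concave and nondecreasing. It satisfies $\phi\le1/2$, $|\phi(u)|\le2|u|$ and

$$\phi(u)=(1-b(u))u+\tfrac12b(u)^2\le u-\tfrac12\min(u^2,1). \tag{2.1}$$

LEMMA 2. *Let $\kappa=10^{-5}$. If a real random variable $Z$ has mean zero and a log-concave density, then $\mathrm Ee^{\kappa\phi(Z)}\le1$.*

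PROOF. Let $s$ be the standard deviation of $Z$. Its density is at most $1/s$, and $\mathrm P[Z\le0]\ge1/e$ ([10], Lemmas 5.4 and 5.5). Hence $\mathrm P[Z\le-s/10]\ge1/4$. For $s\ge40$ the expectation is therefore at most $\frac34e^{\kappa/2}+\frac14e^{-4\kappa}<1$. For $s<40$, (2.1) gives $\mathrm E\phi(Z)\le-s^2/12800$, while $\mathrm E\phi(Z)^2\le4s^2$. Now use $e^y\le1+y+y^2$ for $y\le1$. ∎

LEMMA 3. *Let $Z$ have density $e^{-\Phi}$ on $R$, where $\Phi$ is smooth, $\Phi''$ is bounded and $\Phi''\ge q>0$.*

(1) *$\operatorname{Var}Z\le1/q$, and $\mathrm Ee^{t(Z-\mathrm EZ)}\le e^{t^2/(2q)}$ for all $t$.*

(2) *Suppose also that $\Phi''\le2q$, $\beta>0$ and $\beta^2\le q/2$. Put $\psi(z)=\tanh\beta(z-z_0)$, with $z_0$ chosen so that $\mathrm E\psi(Z)=0$. Then $\operatorname{Cov}(Z,\psi(Z))\ge\beta/(4q)$.*

PROOF. Integration by parts gives $\operatorname{Cov}(\Phi'(Z),g(Z))=\mathrm Eg'(Z)$ for smooth Lipschitz $g$. Two nondecreasing functions of $Z$ have nonnegative covariance. Taking $\Phi'(z)-qz$ and $z$, we get $q\operatorname{Var}Z\le1$. The same bound holds for every exponential tilt of the density, and (1) follows. Taking $2qz-\Phi'(z)$ and $\psi(z)$, we get

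$$2q\operatorname{Cov}(Z,\psi)\ge\mathrm E\psi'=\beta(1-\operatorname{Var}\psi)\ge\beta(1-\beta^2/q)\ge\beta/2.\qquad∎$$

The next lemma is a form of the usual two-point argument.

LEMMA 4. *Fix a procedure, $\Delta>0$ and $N\le\infty$. Suppose that for each $s=\pm1$ a system with $(\theta,e_1)=s\Delta$ is drawn at random, together with a sequence $\{Y_n^*\}$. Suppose that the joint law of $\{Y_n^*\}$ and $\{U_n\}$ does not depend on $s$, and that*

$$\mathrm P[Y_n=Y_n^*\text{ for all }n\le N]\ge3/4.$$

*If $N<\infty$, one of these systems has $\mathrm P[\|\hat\theta_N-\theta\|\ge\Delta]\ge1/4$. If $N=\infty$, then for one of them $\hat\theta_n$ does not converge to $\theta$ in probability.*

PROOF. Let $\hat\theta_n^*$ be the estimate computed from $\{Y_k^*\}$. The two probabilities $\mathrm P[s(\hat\theta_n^*,e_1)\le0]$ have sum at least $1$. So the two probabilities of $\|\hat\theta_n-\theta\|\ge\Delta$ have sum at least $1/2$ for every $n\le N$. Averaging over the systems gives the first assertion, and bounded convergence gives the second. ∎

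We write $X_n^*$ for the design points computed from $\{Y_k^*\}$. We shall also *rescale by $\Delta\le1$*, replacing $\theta$, $M_n(x)$, $\xi_n$ by $\Delta\theta$, $\Delta M_n(x/\Delta)$, $\Delta\xi_n$. This preserves (1.2) with $\varepsilon_n=0$. It turns a bound $\|M_n(x)\|\le10\|x-\theta\|+a$ into $10\|x-\theta\|+\Delta a$.

The positive results are obtained from tests.

LEMMA 5. *Suppose that for every integer $k\ge1$, every hyperplane $\{x_i=a\}$ with $|a|\le k$, every $\delta>0$ and every sufficiently large $n_0$ there is a test with the following property. It uses a fixed finite number of observations after time $n_0$, and it finds the sign of $\theta_i-a$ with probability at least $1-\delta$ whenever $\theta\in[-k,k]^d$ and $|\theta_i-a|\ge1/k$. Then $\theta$ is estimable.*

PROOF. For $k=1,2,\dots$ in turn, perform the tests with $\delta=k^{-4}$ for all $i$ and all $a=j/k$, $-k^2<j\le k^2$. Estimate $\theta_i$ by $-k$ plus $1/k$ times the number of positive answers for that coordinate. At most two values of $j$ have $|\theta_i-j/k|<1/k$. By the Borel–Cantelli lemma, almost surely all other answers are correct for all large $k$. The error in each coordinate is then at most $3/k$. ∎

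**The side problem.** Let $d\ge2$ and $m=d-1$. We are given a closed cube $Q\ni\theta$ of diameter $1/4$, and a hyperplane $\Pi\not\ni\theta$ which meets $Q$. We must find the side of $\Pi$ containing $\theta$ from $T\le N$ observations. We assume $\sigma_n=1$ and, for all $x\in\Pi$ within distance $1/4$ of $Q$,

$$(x-\theta,M_n(x))\ge r_n,\qquad\|M_n(x)\|\le A, \tag{2.2}$$

where $1/N\le r_n\le1/2$ and $A\ge1$ are known.

The test in Lemma 5 has this form. Take $n_0$ so large that $\varepsilon_n<1/k$ for $n>n_0$, and use the times $n_0<n\le N$. Divide lengths by $8k\sqrt d$ and $Y_n$ by $\sigma_n$. Then (2.2) holds with

$$r_n=(8k^3\sqrt d\,\sigma_n)^{-1},\qquad A=5k\sqrt d\,A_N. \tag{2.3}$$

Under (1.6) we have $\max_{n\le N}\sigma_n^2=o(N/(\log N)^3)$. In particular $r_n\ge1/N$ for large $N$.

For rates we use *shrinking cubes*. Suppose that $\theta$ lies in a known cube of side $w\le2$, and test the $d$ coordinate hyperplanes through its centre. If the answers are correct for those at distance at least $w/4$ from $\theta$, we obtain a cube of side $3w/4$ containing $\theta$. After lengths are divided by $4w\sqrt d$ and observations by $\sigma$, each of those tests is a side problem with

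$$r_n=w/(64\sqrt d\,\sigma)\quad\text{and with }5\sqrt d\,A\text{ in place of }A. \tag{2.4}$$

We start with $w=2$ and continue while $w\ge\eta$. The centre of the last cube has error less than $\sqrt d\,\eta$. If $\eta\ge\sigma/\sqrt N$, there are at most $C\log N$ tests, and $r_n\ge1/N$ in all of them.

**The testing scheme.** All design points will lie in $\Pi$, within distance $1/2$ of $\theta$. Put

$$u_n(y)=(Y_n,X_n-y),\qquad\zeta_n=(\xi_n,X_n-\theta),$$

so that

$$u_n(\theta)\ge r_n+\zeta_n. \tag{2.5}$$

We keep a decreasing compact convex set $K$, initially $Q$, which is meant to contain $\theta$. After each observation we intersect it with $\{u_n\ge-N\}$. Further cuts are specified in Sections 3 and 4. When $L=K\cap\Pi$ becomes empty, we stop and report the side containing $K$. If $K$ is empty or time runs out, the answer is arbitrary.

Let $h=N^{-5}$. Let $B$ be the closed unit ball of the linear space parallel to $\Pi$, and let $|\cdot|$ denote $m$-dimensional volume. Time is divided into *stages*. At the start of a stage we fix the centroid $x^0$ of $L+hB$; centroids of enlarged sets are used similarly in [2]. During the stage put

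$$L^+=L+\frac h{A+N}B,\qquad V=\log|L^+|,$$

$$G=L\cap(x^0+hB),\qquad D=L^+\cap(x^0+2hB).$$

The set $G$ is nonempty at the start, and the stage ends as soon as it is empty. Design points are taken in the set $D$ as it was at the start of the stage. Every point of $G$ is interior to $D$ relative to $\Pi$.

Let $\Omega_0$ be the event that $\|\xi_n\|\le N$ for all $n\le T$. Its probability is at least $1-1/N$. On $\Omega_0$ the cuts $\{u_n\ge-N\}$ retain $\theta$, by (2.5).

LEMMA 6. *While $L$ is nonempty, the following hold.*

(1) *There are at most $C\log N$ stages, and the total decrease of $V$ is at most $m\log A+C\log N$.*

(2) *On $\Omega_0$, every observation already made satisfies $u_n\ge-N-1$ on $L^+$.*

(3) *If $y\in G$, then $(1-h)y+hL^+\subset D$.*

PROOF. At the end of a stage the convex set $L+hB$ no longer contains $x^0$. By Lemma 1 its volume has been multiplied by at most $\gamma_m$. This volume stays between $h^m|B|$ and $|B|$. Likewise $|L^+|$ stays between $(h/(A+N))^m|B|$ and $|B|$. This proves (1). Assertion (2) follows from $\|Y_n\|\le A+N$. Assertion (3) holds because $L^+$ is convex, contains $y$, and has diameter at most $1$. ∎

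## § 3. $R^d$-case with nonrandom regression functions.

In this section and the next, $2\le d<\infty$ and $m=d-1$.

ASSUMPTION I. The $M_n$ are nonrandom measurable functions, and the errors satisfy (1.4).

THEOREM 3.1. *Consider the side problem under Assumption I. Let $r=\min r_n$ and $0<\delta<1$. If*

$$T\log(1/\gamma_m)\ge m\log A+\frac{C(\log N)^3}{\delta r^2} \tag{3.1}$$

*with a sufficiently large $C$, there is a test with error probability at most $\delta+C/N$.*

REMARK. We average accuracy certificates, in the sense of [12], of many runs of the centroid method. The weights in a certificate are known only at the end of its run, so they might be correlated with the errors. Rounding to a randomly shifted grid, a device used for reproducibility in [7], prevents this.

PROOF. Using $U_n$, shift the grid $N^2\mathbb Z^d$ by a uniform vector in $[0,N^2]^d$. Let $\tilde Y_n$ be the grid point nearest to $Y_n$, and put $\tilde u_n(y)=(\tilde Y_n,X_n-y)$. The probability that $Y_n$ and $M_n(X_n)$ have different nearest points is at most $\sqrt d\,\mathrm E\|\xi_n\|/N^2$. So the event $\Omega_1$ that this never happens has probability at least $1-\sqrt d/N$.

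*The test.* A stage consists of *runs*. Number the observations of a run $1,2,\dots$, and let $G_0,D_0,V_0$ be the values of $G,D,V$ at its start. Let $X_t$ be the centroid of $D_{t-1}$, and put $D_t=D_{t-1}\cap\{\tilde u_t\ge0\}$. The run is complete at the first $t$ for which

$$\max_{y\in G_0}\min_{j\le t}\tilde u_j(y)\le r/4. \tag{3.2}$$

Before that time all the $\tilde u_j$ are positive at some interior point of $D_0$. Hence $0<|D_t|\le\gamma_m^t|D_0|$.

At completion, the minimax theorem gives a probability vector $(\lambda_j)$ with $\sum\lambda_j\tilde u_j\le r/4$ on $G_0$. Take the one of least norm. On $G_0$ we have $|u_j-\tilde u_j|\le3h\sqrt d\,N^2<r/4$, and so $\sum\lambda_ju_j<r/2$ there.

After $\ell=\lceil C_1\log N/(\delta r^2)\rceil$ complete runs, intersect $K$ with

$$\Big\{y:\ \frac1\ell\sum_n\lambda_nu_n(y)\ge\frac r2\Big\}, \tag{3.3}$$

where the sum extends over these runs. This makes $G$ empty and ends the stage. If $G$ becomes empty earlier, the stage and its current run are broken off.

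*The point $\theta$ is retained.* For each run consider an imaginary run which starts from the same state and uses the same grid shifts, but has no errors and is never broken off. If it is complete by time $T$, let $\lambda_n^*$ be its weight at time $n$, taken to be zero after its completion. Otherwise put $\lambda_n^*=0$. At each actual time $n$ we use the imaginary run belonging to the current actual run.

Since the regression functions are nonrandom, $\lambda_n^*$ is measurable with respect to $\mathcal F_n\vee\sigma(U_k:k\ge n)$. Given this $\sigma$-field, $\zeta_n$ has mean zero and variance at most $1/4$. Moreover $\sum(\lambda_n^*)^2\le1$ over each actual run. Thus, for each stage,

$$\mathrm P\Big[\Big|\sum\lambda_n^*\zeta_n\Big|\ge\frac{\ell r}2\Big]\le\frac1{\ell r^2}.$$

On $\Omega_1$ every complete run has the same design points and rounded observations as its imaginary run, by induction. Hence $\lambda_n=\lambda_n^*$ in such a run. By (2.5) and Lemma 6 (1), with $C_1$ large, the probability that $\Omega_0\cap\Omega_1$ occurs and all cuts retain $\theta$ is at least $1-\delta-C/N$.

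*The test stops in time.* Suppose that $\Omega_0$ occurs and that $L$ is nonempty after $T$ observations. If a run is not complete after $t$ observations, some $y\in G_0$ has $\tilde u_j(y)>r/4$ for all $j\le t$. By Lemma 6 (2), $\tilde u_j\ge-N^3$ on the current $L^+$. Therefore

$$\tilde u_j\ge(1-h)r/4-hN^3\ge0\quad\text{on }(1-h)y+hL^+.$$

By Lemma 6 (3) this set lies in $D_0$, hence in $D_t$. Comparison of volumes gives

$$t\log(1/\gamma_m)\le V_0-V+5m\log N. \tag{3.4}$$

Apply (3.4) to each run just before its last observation, and add. There are at most $C\ell\log N$ runs, so

$$T\log(1/\gamma_m)\le m\log A+C\ell(\log N)^2.$$

This contradicts (3.1) when the constant there is large enough. ∎

THEOREM 3.2. *Let Assumption I hold.*

(1) *If (1.6) holds and $\liminf A_n^{1/n}<\gamma_m^{-1/m}$, then $\theta$ is estimable.*

(2) *If $\sum2^{n/m}/A_n<\infty$, no procedure is consistent in probability for all systems. This remains true when $\xi_n=0$ and the $M_n$ are subgradients of strongly convex functions with common minimizer $\theta$.*

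REMARK. For $d=2$ both bases equal $2$. For $d=3$ they are $\sqrt{9/5}$ and $\sqrt2$. Part (2) adapts the bisection lower bounds of [13].

PROOF. (1) Use (2.3) with $T=N-n_0$. For fixed $k$ and $\delta$, the right side of (3.1) is $m\log A_N+o(N)$. Hence (3.1) holds for arbitrarily large $N$, and Lemma 5 applies.

(2) Let $\theta_1=s$, and let $\theta_2,\dots,\theta_d$ be independent and uniform on $[0,1]$. Let $j=j(n)$ run cyclically through $2,\dots,d$. Put $h_n=a/A_n$, where $0<a\le1$ is so small that $\sum2h_n2^{n/m}\le1/4$. Let $M_n$ be the subgradient of least norm of

$$F_n(x)=\max\Big\{\tfrac12\|x-\theta\|^2,\ \|x\|^2-\|\theta\|^2+\frac{2d}{h_n}|x_j-\theta_j|\Big\}.$$

The function $F_n-\frac12\|\cdot\|^2$ is convex and $F_n$ is least at $\theta$. So (1.2) holds with $\varepsilon_n=0$. Also $\|M_n(x)\|\le2\|x-\theta\|+4d/h_n$.

Since $\|\theta\|^2\le d$, the second entry of the maximum is the larger one when $|x_j-\theta_j|>h_n$. There

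$$M_n(x)=2x+(2d/h_n)\operatorname{sgn}(x_j-\theta_j)\,e_j. \tag{3.5}$$

Define $Y_n^*$ as the right side of (3.5) at $x=X_n^*$, with $\operatorname{sgn}0=1$. This sequence does not involve $s$.

Fix the random numbers and all coordinates of $\theta$ except $\theta_j$. Then $X_n^*$ is determined by the earlier signs concerning coordinate $j$, so it has at most $2^{n/m}$ possible values. Hence the probability that its $j$-th coordinate is within $h_n$ of $\theta_j$ is at most $2h_n2^{n/m}$. It follows that $Y_n=Y_n^*$ for all $n$ with probability at least $3/4$. Rescale by $\Delta=a/(4d)$ to obtain (1.3), and apply Lemma 4. ∎

We turn to the rate of convergence.

THEOREM 3.3. *Let Assumption I hold, let $N\ge C$, and suppose that $\log A\le cN/\log N$. Then*

$$\min\Big\{1,\frac\sigma{\sqrt N}\Big\}\le\mathcal E_N\le C\,\frac{\sigma(\log N)^{3/2}}{\sqrt N}. \tag{3.6}$$

PROOF. For the lower bound take $M_n(x)=x-\theta$ and $\theta=\pm\min(1,\sigma/\sqrt N)e_1$. Let the errors be independent $N(0,\sigma^2)$ multiples of $e_1$. The variables $X_n-Y_n$ form a normal sample with mean $\theta$. Every decision about the sign errs, for one of the signs, with probability at least $\mathrm P[N(0,1)>1]>1/10$.

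For the upper bound use shrinking cubes. At side $w$ apply Theorem 3.1 with $\delta=\eta/(80dw)$. The total error probability is at most $1/20+C\log N/N\le1/10$. By (2.4), the total number of observations is at most

$$C\{\log A\,\log N+\sigma^2(\log N)^3/\eta^2\}.$$

This does not exceed $N$ if $c$ is small and $\eta$ is a large constant multiple of $\sigma(\log N)^{3/2}/\sqrt N$. ∎

## § 4. $R^d$-case with regression functions depending on the past.

ASSUMPTION II. Each $M_n$ is an $\mathcal F_n$-measurable random function. The errors satisfy (1.4) and

$$\mathrm E[e^{(v,\xi_n)}\mid\mathcal F_n]\le e^{\sigma_n^2\|v\|^2/2}\quad\text{for all }v\in R^d. \tag{4.1}$$

The proof of Theorem 3.1 now fails, because later regression functions can make the weights depend on earlier errors. We shall use weights close to $1$ and control their correlation with the errors by a mixture of supermartingales [15]. The design points are means under exponential weights, as in [5].

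THEOREM 4.1. *Consider the side problem under Assumption II. If*

$$\sum_{n=1}^Tr_n\ge C\{\log A+\sqrt N(\log N)^{3/2}\} \tag{4.2}$$

*with a sufficiently large $C$, there is a test with error probability at most $C/N$.*

PROOF. *The test.* Number the observations of a stage $1,2,\dots$. Let $D_0,V_0$ be the values of $D,V$ at its start, and let $\mu$ be the uniform distribution on $D_0$. For $z\in D_0$ put

$$b_t(z)=b(u_t(z)),\qquad J_n(z)=\sum_{t\le n}\phi(u_t(z)),\qquad p_n=\frac{e^{\kappa J_n}}{\int e^{\kappa J_n}d\mu}.$$

Let $X_{n+1}$ be the mean of the log-concave distribution $p_n\mu$. Under this distribution $u_{n+1}(z)$ has mean zero, and it is either identically zero or has a log-concave density. Lemma 2 and induction give

$$\int e^{\kappa J_n}d\mu\le1. \tag{4.3}$$

For $y\in R^d$ define

$$\Psi_n(y,z)=\sum_{t\le n}\Big\{(1-b_t(z))(r_t-u_t(y))-\tfrac14b_t(z)^2\Big\},\qquad W_n(y)=\int e^{\Psi_n(y,z)}\mu(dz).$$

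The function $W_n$ is convex. After each observation intersect $K$ with $\{\log W_n\le\Lambda\}$, where $\Lambda=3\sqrt{N\log N}$.

*The point $\theta$ is retained.* Since $1-b_t\ge0$, (2.5) gives

$$\Psi_n(\theta,z)\le-\sum_{t\le n}\zeta_t+\sum_{t\le n}\{b_t(z)\zeta_t-\tfrac14b_t(z)^2\}. \tag{4.4}$$

By (4.1), $\mathrm E[e^{a\zeta_t}\mid\mathcal F_t]\le e^{a^2/8}$ for every $a$. By the exponential maximal inequality, with probability at least $1-2N^{-2}$ all partial sums of the $\zeta_t$ from the start of the test have modulus at most $\sqrt{N\log N}$. The first term of (4.4) is then at most $2\sqrt{N\log N}$ in every stage.

In the second term replace $b_t(z)$ by the $\mathcal F_t$-measurable quantity $b((M_t(X_t),X_t-z))$. On $\Omega_0$ the two differ by at most $4hN$, so the sum changes by at most $4hN^3\le1$. After this replacement, the $\mu$-integral of the exponential of the sum is a nonnegative supermartingale starting at $1$. It ever exceeds $N^2$ with probability at most $N^{-2}$.

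By Lemma 6 (1), with probability at least $1-C/N$ the event $\Omega_0$ occurs and, in all stages,

$$\log W_n(\theta)\le2\sqrt{N\log N}+1+2\log N\le\Lambda.$$

*The test stops in time.* Suppose that $\Omega_0$ occurs and that a stage is not over after $n$ observations. Choose $y$ in the current $G$, so that $y\in D_0$ and $\log W_n(y)\le\Lambda$. Since $\phi'=1-b$, (2.1) gives

$$\sum_{t\le n}(1-b_t(z))u_t(y)=J_n(z)-\tfrac12\sum_{t\le n}b_t(z)^2+(\nabla J_n(z),y-z).$$

Also $(1-b_t)r_t+b_t^2/4\ge r_t-r_t^2\ge r_t/2$. Hence

$$\Psi_n(y,z)\ge\tfrac12\sum_{t\le n}r_t-J_n(z)-(\nabla J_n(z),y-z). \tag{4.5}$$

Because $D_0$ is convex and contains $y$, for $0\le a<1$ we have

$$\int e^{\kappa J_n((1-a)z+ay)}\mu(dz)\le(1-a)^{-m}\int e^{\kappa J_n}d\mu.$$

Differentiation at $a=0$ shows that the mean of $(\nabla J_n(z),y-z)$ under $p_n\mu$ is at most $m/\kappa$.

Put $I=\log\max p_n$. By (4.3), $J_n\le I/\kappa$. Jensen's inequality under $p_n\mu$, together with (4.5), yields

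$$\Lambda\ge\log W_n(y)\ge\tfrac12\sum_{t\le n}r_t-\frac{I+m}\kappa-I. \tag{4.6}$$

It remains to bound $I$. Let $\hat z$ maximize $J_n$ on $D_0$. We have $J_n(\hat z)\le N/2$, and by Lemma 6 (2), $J_n\ge-2N(N+1)$ on the current $D$. By concavity, $J_n\ge J_n(\hat z)-1$ on $(1-h)\hat z+hD\subset D_0$. By Lemma 6 (3) this set has volume at least $h^{2m}|L^+|$. Since $\int p_n\,d\mu=1$, it follows that

$$I\le V_0-V+10m\log N+1. \tag{4.7}$$

From (4.6) and (4.7), $\sum_{t\le n}r_t\le C(V_0-V+\Lambda)$. If $L$ is nonempty after $T$ observations, apply this to each stage just before its last observation, and add. Lemma 6 (1) gives

$$\sum_{n=1}^Tr_n\le C(\log A+\Lambda\log N).$$

This contradicts (4.2) when the constant there is large enough. ∎

The following construction gives the matching lower bounds.

THEOREM 4.2. *Let $N\le\infty$, $0<\Delta\le1$ and $0<r_n\le1/2$. Suppose that for all $n\le N$*

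$$125\Delta\le r_n\sigma_n,\qquad640\,\Delta\,r_n^{-1/2}\exp\Big(\tfrac12\sum_{k<n}r_k\Big)\le A_n. \tag{4.8}$$

*Then for every procedure there is a system satisfying Assumption II, with $\varepsilon_n=0$ and $\theta\in[-1,1]^d$, which has the following property. If $N<\infty$, then $\mathrm P[\|\hat\theta_N-\theta\|\ge\Delta]\ge1/4$. If $N=\infty$, then $\hat\theta_n$ does not converge to $\theta$ in probability.*

REMARK. The system hides $\theta_1$ by slowly disclosing $\theta_2$. The following informal count explains the first power of $\sigma$. Suppose that $\theta_2$ has conditional variance $v$, and that the second coordinate of the observation has size $1/a$. Condition (1.2) may force a shift $a$ of the conditional mean, which uses the fraction $a^2/v$ of the variance. It also forces a correction of size $\sqrt v/a$ in the first coordinate. Seen through the errors, this uses the fraction $v/(a\sigma)^2$. For the best $a$ the sum has order $1/\sigma$.

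PROOF. We construct a system with $\theta_1=s=\pm1$ and then rescale it. It suffices to treat $d=2$. For $d>2$, let the other coordinates of $\theta$ be zero and the other coordinates of $Y_n$ equal those of $X_n$. Put

$$q_1=12,\qquad\beta_n=\sqrt{r_nq_n},\qquad q_{n+1}=q_n+\beta_n^2,\qquad h_n=\frac{\beta_n}{8q_n}\le1.$$

Let $\theta=(s,z)$, where $z$ has the law $N(0,1/12)$.

*The sequence $Y_n^*$.* We keep a record, which includes the random numbers used so far by the procedure. We also keep two densities $\pi^+,\pi^-$, determined by the record and initially equal to the density of $z$. Let $\mu^+,\mu^-$ be their means, and put

$$f(y)=y_2-\frac{1+y_1}2\mu^+-\frac{1-y_1}2\mu^-,\qquad\nu=\nabla f.$$

Thus $f$ vanishes on the line through $(1,\mu^+)$ and $(-1,\mu^-)$. At time $n$, with $x=X_n^*$, carry out three steps.

(i) If $|x_1|<1$ and $|f(x)|<h_n$, let $\psi^\pm$ be the functions of Lemma 3 (2) for $\pi^\pm$ and $\beta_n$. Draw a sign $\omega$ which equals $1$ with probability $(1+\psi^s(z))/2$, and record it. Replace $\pi^t$ by $(1+\omega\psi^t)\pi^t$ for both $t=\pm1$. For other $x$ do nothing.

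(ii) Draw $z'$ from $\pi^{-s}$ and two standard normal variables $g,g'$, all independently. Put

$$Z^s=z+g/\beta_n,\qquad Z^{-s}=z'+g'/\beta_n,$$

and record the pair $(Z^+,Z^-)$. Take $f,\nu,\mu^\pm$ as they stand after (i). Put $\chi=3/f(x)$ if $|x_1|<1$, and $\chi=0$ otherwise. With $v^t=2\nu+\chi(x_1+t)e_1$, define

$$Y_n^*=6x_1e_1+\{2f(x)+\chi(1-x_1^2)\}\nu-\sum_{t=\pm1}(Z^t-\mu^t)v^t. \tag{4.9}$$

(iii) For both $t$, multiply $\pi^t(y)$ by $\exp\{-\beta_n^2(y-Z^t)^2/2\}$ and normalize.

Step (i) adds a quantity between $0$ and $\beta_n^2$ to $-(\log\pi^t)''$, and step (iii) adds exactly $\beta_n^2$. By induction, at the start of time $n$,

$$q_n\le-(\log\pi^t)''\le2q_n.$$

So Lemma 3 applies. When a sign is drawn, both means move in the direction $\omega$ by at least $2h_n$. Therefore after (i) we always have

$$|f(x)|\ge h_n\quad\text{if }|x_1|<1, \tag{4.10}$$

and $\chi$ is well defined.

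*The record does not reveal $s$.* We claim that after each step the law of the record is the same for both signs, and that the updated $\pi^s$ is the conditional density of $z$ given the record. This follows by induction. Given the earlier record, $\omega$ is a fair sign for either $s$, since $\int\psi^s\pi^s=0$. Given the record after (i), the variables $Z^+$ and $Z^-$ are independent, and $Z^t$ has the law $\pi^t*N(0,\beta_n^{-2})$ for either $s$. The updates of $\pi^s$ are Bayes' formula.

Since (4.9) is a function of the record, the joint law of $\{Y_n^*\}$ and $\{U_n\}$ does not depend on $s$. Under the common law of the record, each of $\mu^+,\mu^-$ is a martingale with second moment at most $1/12$. By the inequalities of Chebyshev and Doob, with probability at least $3/4$,

$$|z|\le1,\qquad|\mu^+|\le1,\qquad|\mu^-|\le1\quad\text{at all times}. \tag{4.11}$$

*The system.* It returns $Y_n^*$ as long as $n\le N$ and the inequalities (4.11) have held through step (i) of time $n$. From the first exception onward it uses $M_n(x)=x-\theta$ and $\xi_n=0$. If $|z|>1$, it does so from the start, with $\theta=(s,0)$.

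We verify the conditions before the first exception. Let $\mathcal F_n$ contain $z$ and everything drawn through step (i) of time $n$. Put $\tau=z-\mu^s=f(\theta)$. The conditional mean of (4.9) is

$$M_n(x)=6x_1e_1+\{2f(x)+\chi(1-x_1^2)\}\nu-\tau v^s. \tag{4.12}$$

If $\omega$ is generated from one uniform variable, this recipe, with its exceptions, defines $M_n$ at all $x$ simultaneously.

We have $(\nu,x-\theta)=f(x)-\tau$ and $(e_1,x-\theta)=x_1-s$. Hence

$$\begin{aligned}(x-\theta,M_n(x))&=6x_1(x_1-s)+2(f(x)-\tau)^2+3\max(1-x_1^2,0)\\&\ge3(x_1-s)^2+2(f(x)-\tau)^2\ \ge\ \|x-\theta\|^2.\end{aligned}$$

The last step uses $x_2-z=f(x)-\tau+\frac12(\mu^+-\mu^-)(x_1-s)$ and (4.11). This proves (1.2).

Next, $\|\nu\|\le\sqrt2$, $|\tau|\le2$ and $|\chi|\le3/h_n$. Write (4.12) as

$$6(x_1-s)e_1+2(\nu,x-\theta)\nu+6se_1+\chi\{(1-x_1^2)\nu-\tau(x_1+s)e_1\}.$$

This gives $\|M_n(x)\|\le10\|x-\theta\|+23/h_n$, where

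$$23/h_n=184\sqrt{q_n/r_n}\le640\,r_n^{-1/2}\exp\Big(\tfrac12\sum_{k<n}r_k\Big).$$

Finally, the error is

$$\xi_n=-(g/\beta_n)v^s-(g'/\beta_n+z'-\mu^{-s})v^{-s},$$

and $\|v^t\|\le9/h_n$. By independence and Lemma 3 (1), it satisfies (1.4) and (4.1) with $\sigma_n^2$ replaced by

$$\frac{81}{h_n^2}\Big(\frac2{\beta_n^2}+\frac1{q_n}\Big)\le\frac{243}{(h_n\beta_n)^2}\le\Big(\frac{125}{r_n}\Big)^2.$$

After rescaling by $\Delta$, conditions (1.3), (1.4) and (4.1) follow from (4.8). Lemma 4 completes the proof. ∎

THEOREM 4.3. *Let Assumption II and (1.6) hold, and put $S_n=\sum_{k\le n}\sigma_k^{-1}$. Then $\theta$ is estimable if and only if*

$$\liminf_{n\to\infty}\frac{\log A_n}{S_n}=0. \tag{4.13}$$

*If (4.13) fails, no procedure is even consistent in probability for all systems.*

PROOF. By (1.6), $\sqrt N(\log N)^{3/2}=o(S_N)$. If (4.13) holds, then for fixed $k$ and $n_0$ the parameters (2.3) satisfy (4.2) for arbitrarily large $N$. Theorem 4.1 and Lemma 5 show that $\theta$ is estimable.

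If (4.13) fails, there is $0<a\le1/2$ such that $\log A_n\ge aS_n$ for all $n$. Put $r_n=a/\sigma_n$. Since $\sigma_n=O(\sqrt n)$ and $S_n/\sqrt n\to\infty$, the sequence $\sqrt{\sigma_n}\,e^{-aS_n/2}$ is bounded. Hence (4.8) holds for all $n$ if $\Delta$ is small, and Theorem 4.2 applies. ∎

The same two constructions determine the rate.

THEOREM 4.4. *Under Assumption II, for all $A\ge10$, $\sigma\ge1$ and $N\ge C$,*

$$c\min\Big\{1,\frac\sigma{\sqrt N}+\frac{\sigma\log A}N\Big\}\le\mathcal E_N\le C\min\Big\{1,\frac{\sigma(\log N)^{3/2}}{\sqrt N}+\frac{\sigma\log A}N\Big\}. \tag{4.14}$$

PROOF. The bound $\mathcal E_N\le\sqrt d$ is trivial. Use shrinking cubes with Theorem 4.1. By (2.4), a test at side $w$ needs at most $C(\sigma/w)\{\log A+\sqrt N(\log N)^{3/2}\}$ observations. The sum over $w\ge\eta$ is at most $N$ if $\eta$ is a large constant multiple of $\sigma\{\log A+\sqrt N(\log N)^{3/2}\}/N$. The total error probability is at most $C\log N/N$. This proves the upper bound.

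The normal example in Theorem 3.3 gives $\mathcal E_N\ge\min(1,\sigma/\sqrt N)$. This suffices if $A<\sigma$, since then either $\sigma\ge\sqrt N$ or $\log A\le\sqrt N$.

If $A\ge\sigma$, put $r_n=r=\min\{1/2,(\log A)/N\}$ and $\Delta=\min(1,r\sigma)/640$. The first inequality of (4.8) is clear. The second follows from

$$640\Delta r^{-1/2}e^{Nr/2}\le\min(r^{-1/2},\sigma r^{1/2})\sqrt A\le\sqrt{\sigma A}\le A.$$

By Theorem 4.2, $\mathcal E_N\ge\Delta\ge\min\{1,\sigma(\log A)/N\}/1280$. ∎

EXAMPLES. Let $\sigma_n=n^\alpha$ with $0\le\alpha<1/2$, and let $A_n=10\exp(n^p)$ with $p>0$. Condition (1.5) fails for every such $p$. Under Assumption I, $\theta$ is estimable exactly when $p<1$. Under Assumption II it is estimable exactly when $p<1-\alpha$.

For rates, let $\sigma=1$ and $A=\exp(N^{3/4})$. Under Assumption I, $\mathcal E_N$ has order $N^{-1/2}$ up to a logarithmic factor. Under Assumption II it has exact order $N^{-1/4}$.

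## § 5. $R$-case and $H$-case.

We conclude with the two remaining cases, for which familiar methods suffice. Condition (1.6) is not assumed here.

THEOREM 5.1. *Let $H=R$. Under either Assumption I or Assumption II, and for any $\{A_n\}$, the point $\theta$ is estimable if and only if $\sum\sigma_n^{-2}=\infty$.*

PROOF. Suppose that the series diverges. For the test in Lemma 5, observe at $a$ throughout and report the sign of $-\sum\sigma_n^{-2}Y_n$. By (1.2) and Chebyshev's inequality, the error probability is at most $k^2/\sum\sigma_n^{-2}$, the sum being over the times used. This can be made arbitrarily small.

Suppose that the series converges. Take $M_n(x)=x-\theta$ and independent $N(0,\sigma_n^2)$ errors. The Gaussian product laws of $\{X_n-Y_n\}$ for different $\theta$ are then equivalent, so no estimate is consistent. ∎

THEOREM 5.2. *Let $H$ be infinite-dimensional, and let Assumption I hold. Then $\theta$ is estimable if and only if (1.5) holds.*

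REMARK. The use of a new orthogonal direction at each step goes back to [13]. See [4] for the optimality of gradient descent without errors in high dimension, and [6] for asymptotic lower bounds in Hilbert space.

PROOF. If (1.5) holds, put $w_n=(A_n^2+\sigma_n^2)^{-1}$ and $a_n=w_n/(w_1+\cdots+w_n)$. Then $\sum a_n=\infty$ and $\sum a_n^2/w_n<\infty$, so the result of [18] quoted in Section 1 applies. In the notation of that paper, take its $\varepsilon_n$ and $\rho_n$ equal, at least as large as our $\varepsilon_n^2$, and tending to zero so slowly that $\sum a_n\rho_n=\infty$.

Suppose that (1.5) fails, and let $I=\{n:A_n\ge\sigma_n\}$. Then $\Gamma=1+\sum_{n\in I}A_n^{-2}$ and $\sum_{n\notin I}\sigma_n^{-2}$ are finite. Choose disjoint finite subsets $E_n$ of $\{e_2,e_3,\dots\}$ with at least $2^{n+3}\Gamma A_n^2$ elements. Draw $v_n$ independently and uniformly from $E_n$, and put

$$\theta=\Delta\Big(se_1+\sum_{n\in I}v_n/A_n\Big),\qquad\text{so that }\|\theta\|^2=\Gamma\Delta^2.$$

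Take $\Delta$ so small that $4\Gamma\Delta\le1$ and that the numbers $p_n=\Gamma\Delta^2/\sigma_n^2$, $n\notin I$, have sum at most $1/8$.

For $n\in I$ let $\xi_n=0$. Put $M_n(x)=2x-2\Gamma\Delta A_nv_n$ if $\sqrt\Gamma A_n(x,v_n)\le\|x\|$, and $M_n(x)=x-\theta$ otherwise. In the first case

$$(x-\theta,M_n(x))\ge\|x-\theta\|^2+(\|x\|-\sqrt\Gamma\Delta)^2,$$

and $\|M_n(x)\|\le2\|x-\theta\|+A_n$. So (1.2) and (1.3) hold.

For $n\notin I$ let $Y_n=X_n-\theta/p_n$ with probability $p_n$, and $Y_n=X_n$ otherwise. Then $M_n(x)=x-\theta$, and (1.4) holds.

Put $Y_n^*=2X_n^*-2\Gamma\Delta A_nv_n$ for $n\in I$, and $Y_n^*=X_n^*$ otherwise. This sequence does not involve $s$, and $X_n^*$ is independent of $v_n$. By Bessel's inequality, $\sqrt\Gamma A_n(X_n^*,v_n)>\|X_n^*\|$ has probability at most $2^{-n-3}$. Hence $Y_n=Y_n^*$ for all $n$ with probability at least $3/4$, and Lemma 4 applies. ∎

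## References

[1] E. GLADIN and K. ZAINULLINA, *Ellipsoid method for convex stochastic optimization in small dimension.* Computer Research and Modeling, **13** (2021).

[2] S. GOLLAPUDI, G. GURUGANESH, K. KOLLIAS, P. MANURANGSI, R. PAES LEME and J. SCHNEIDER, *Contextual recommendations and low-regret cutting-plane algorithms.* Adv. Neural Inf. Process. Syst., **34** (2021).

[3] B. GRÜNBAUM, *Partitions of mass-distributions and of convex bodies by hyperplanes.* Pacific J. Math., **10** (1960), 1257–1261.

[4] C. GUILLE-ESCURET, B. GOUJAUD, A. IBRAHIM and I. MITLIAGKAS, *Gradient descent is optimal under lower restricted secant inequality and upper error bound.* arXiv:2203.00342 (2022).

[5] E. HAZAN, A. AGARWAL and S. KALE, *Logarithmic regret algorithms for online convex optimization.* Machine Learning, **69** (2007), 169–192.

[6] O. HINDER and Y. JIANG, *Asymptotic lower bounds for continuous optimization.* arXiv:2609.34303 (2026).

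[7] R. IMPAGLIAZZO, R. LEI, T. PITASSI and J. SORRELL, *Reproducibility in learning.* Proc. 54th ACM Symp. Theory of Computing (2022).

[8] R. L. KARANDIKAR and M. VIDYASAGAR, *Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications.* arXiv:2312.02828 (2023).

[9] A. Yu. LEVIN, *On an algorithm for the minimization of convex functions.* Soviet Math. Dokl., **6** (1965), 286–290.

[10] L. LOVÁSZ and S. VEMPALA, *The geometry of logconcave functions and sampling algorithms.* Random Structures Algorithms, **30** (2007), 307–358.

[11] A. MARSDEN, L. O'CARROLL, A. SIDFORD and C. ZHANG, *Isotropic noise in stochastic and quantum convex optimization.* arXiv:2510.20745 (2025).

[12] A. NEMIROVSKI, S. ONN and U. G. ROTHBLUM, *Accuracy certificates for computational problems with convex structure.* Math. Oper. Res., **35** (2010), 52–78.

[13] A. S. NEMIROVSKY and D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).

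[14] D. J. NEWMAN, *Location of the maximum on unimodal surfaces.* J. ACM, **12** (1965), 395–398.

[15] H. ROBBINS, *Statistical methods related to the law of the iterated logarithm.* Ann. Math. Stat., **41** (1970), 1397–1409.

[16] H. ROBBINS and S. MONRO, *A stochastic approximation method.* Ann. Math. Stat., **22** (1951), 400–407.

[17] T. SHARIA, *Truncated stochastic approximation with moving bounds: convergence.* Stat. Inference Stoch. Process., **17** (2014), 163–179.

[18] M. WATANABE, *On Robbins-Monro stochastic approximation method with time varying observations.* Bull. Math. Stat., **16**, No. 3–4 (1975), 73–91.
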